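# Optimal designs of every size for quantum process tomography: input states and measurement bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of quantum process tomography depends on which states enter the process and how the outputs are measured. For the two-stage estimator of Xiao *et al.*, the error bound and the condition number are both smallest when the states, or the measurement bases, form an equal-weight 2-design. Such a design does not exist for every number of states. In this paper, we ask how large the last exceptional number can be. In dimension $d$, we construct an optimal set of exactly $M$ input states for every $M\ge(10+o(1))d^2$. The threshold is therefore $\Theta(d^2)$, the order already needed for informational completeness, whereas general existence theorems give $O(d^6)$. We also construct an optimal set of exactly $J$ orthonormal bases for every $J\ge d\,e^{O(\sqrt{\log d})}$, against the lower bound $d+1$. As an application, spherical 5-designs in $\mathbb R^n$ exist in every size beyond a threshold of the optimal order $n^2$.

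## I. Introduction

Quantum computers, communication links and sensors can be calibrated only if their dynamics can be identified from data. Standard quantum process tomography (QPT) does this by preparing $M$ input states and measuring each output in $J$ settings [1]. Xiao *et al.* [2] proposed a closed-form two-stage estimator and minimized its error bound and condition number over these choices, with the copies shared equally among the states and settings. They found lower bounds that are attained by symmetric informationally complete (SIC) states and by mutually unbiased bases (MUBs). They left open which $M$ and $J$ allow equality.

The configurations attaining these bounds are complex projective 2-designs with equal weights. Scott [3] established the role of 2-designs in linear tomography, and Klappenecker and Rötteler [4] related them to MUBs. Most later work seeks one design that is as small as possible. With unequal weights, Roy and Scott [5] constructed designs from bases, and McConnell and Gross [6] showed that $O(d)$ bases suffice. Bodmann and Haas [7] used Singer difference sets, and Jasper and Mixon [8] extended their method to obtain $(1+o(1))d^2$ weighted states in every dimension. With equal weights, Arman *et al.* [9], following Iosue *et al.* [10], obtained $8d(d+1)$ states with repetitions. This method produces only multiples of $d(d+1)$.

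Designs of a prescribed size are less well understood. Seymour and Zaslavsky [11] proved that all sufficiently large sizes occur. For one qubit, a theorem of Mimura [12] shows that the possible sizes are $4,6,7,8,\dots$. Bondarenko *et al.* [13] found the order of the threshold for spherical designs when the dimension is fixed and the strength grows. Tomography requires the opposite regime. There, the best bounds we know follow from Kane [14, Theorem 4 and Lemma 11] together with [6], [9]: they are $O(d^6)$ states and $O(d^5)$ bases. The design condition consists of about $d^4/4$ real equations, so it is overdetermined below about $d^3/8$ states or $d^2/4$ bases.

In this paper, we ask whether exceptional sizes persist throughout this overdetermined range. We show that they do not, by proving the following results.

(i) Optimal input sets exist for every $M\ge10(p+1)^2$, where $p$ is the least prime with $p\ge\max(d,5)$. The states are given in closed form, and they can be taken pairwise different when $d\ge17$. The order $d^2$ is optimal.

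(ii) Optimal sets of $J$ orthonormal bases exist for every $J\ge d\,e^{O(\sqrt{\log d})}$. The exponent of $d$ is optimal.

(iii) Spherical 5-designs in $\mathbb R^n$ exist in every size beyond $O(n^2)$. The constructions in [9], [15] give particular sizes of this order.

Section II formulates the problem, and Section III collects the building blocks. Sections IV and V construct the input states and the measurements. Section VI contains an example and the application to spherical designs, and Section VII states what remains open.

*Notation:* The conjugate, transpose and conjugate transpose of $X$ are $X^*$, $X^T$ and $X^\dagger$, and $\mathrm i=\sqrt{-1}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. The standard basis of $\mathbb C^d$ is $\{e_x\}$, and $\operatorname{Tr}_1$ is the partial trace over the first factor. The Pauli matrices are $\sigma_1,\sigma_2,\sigma_3$, and $\nu\cdot\sigma=\sum_i\nu_i\sigma_i$. Lists may contain repetitions unless we say otherwise. Throughout, $d\ge2$ and $p$ is the least prime with $p\ge\max(d,5)$. Bertrand's postulate gives $p\le5d/2$, and the prime number theorem gives $p=(1+o(1))d$.

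## II. Preliminaries and problem formulation

### A. Optimal input states and measurement operators

For input states $\rho_1,\dots,\rho_M$, let $V=[\operatorname{vec}(\rho_1),\dots,\operatorname{vec}(\rho_M)]$. By [2, Theorem 2],
$$
M\operatorname{Tr}\big((V^*V^T)^{-1}\big)\ge d^4+d^3-d^2,\qquad \operatorname{cond}(V)\ge\sqrt{d+1}. \tag{1}
$$
Both are equalities exactly when $V^*V^T$ has the eigenvalue $M/d$ once and $M/(d(d+1))$ with multiplicity $d^2-1$. The set of such lists is denoted by $\underline{\mathrm{OIS}}(d,M)$.

For $J$ measurements with $d$ outcomes each, let the rows of $C$ be the vectorized measurement operators. By [2, Theorem 4],
$$
J\operatorname{Tr}\big((C^\dagger C)^{-1}\big)\ge d^3+d^2-d,\qquad \operatorname{cond}(C)\ge\sqrt{d+1}. \tag{2}
$$
Both are equalities exactly when $C^\dagger C$ has the eigenvalue $J$ once and $J/(d+1)$ with multiplicity $d^2-1$. We denote the set of such lists by $\underline{\mathrm{OMO}}(d,J)$.

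**Problem 1.** Let $M_\star(d)$ be the least integer such that $\underline{\mathrm{OIS}}(d,M)\ne\emptyset$ for all $M\ge M_\star(d)$. Define $J_\star(d)$ from $\underline{\mathrm{OMO}}(d,J)$ in the same way. How fast do $M_\star(d)$ and $J_\star(d)$ grow?

Informational completeness gives $M_\star(d)\ge d^2$ and $J_\star(d)\ge d+1$.

**Remark 1.** An exception above $d^2$ occurs in every even dimension. Suppose that $M=d^2+1$ states attain (1), and put $G=V^\dagger V$ and $\lambda=M/(d(d+1))$. The eigenvalues give $\operatorname{Tr}G=M$, so every diagonal entry $\operatorname{Tr}\rho_m^2$ equals one. The all-ones vector $\mathbf 1$ satisfies $\mathbf 1^TG\mathbf 1\ge M^2/d$ and is therefore the top eigenvector. With a real unit null vector $w$, we obtain
$$
G=\lambda(I-ww^T)+(M/d-\lambda)\mathbf 1\mathbf 1^T/M.
$$
The entries of $w$ thus have equal moduli and sum to zero. Hence $M$ is even and $d$ is odd.

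### B. Second moments

For $v\in\mathbb C^d$, define $\mu(v)\triangleq(vv^\dagger)\otimes(vv^\dagger)$. For a list $\Psi$, define $\mu(\Psi)\triangleq\sum_{v\in\Psi}\mu(v)$. We also define
$$
S\triangleq I+\mathrm{SWAP},\qquad E\triangleq\sum_x\mu(e_x).
$$
Then $S^2=2S$ and $\operatorname{Tr}_1S=(d+1)I$, and $S$ commutes with $U\otimes U$ for every $U$. A list $\Psi$ of unit vectors is a *2-design* if $\mu(\Psi)$ is a multiple of $S$. The following fact is standard [3].

**Lemma 1.** The projectors of a 2-design with $M$ vectors belong to $\underline{\mathrm{OIS}}(d,M)$. If the design consists of $J$ orthonormal bases, the corresponding measurements belong to $\underline{\mathrm{OMO}}(d,J)$.

*Proof.* Taking traces in $\mu(\Psi)=\lambda S$ gives $\lambda=M/(d(d+1))$. The matrix $VV^\dagger$, which is the conjugate of $V^*V^T$, represents the map
$$
X\mapsto\sum_m\operatorname{Tr}(\rho_mX)\rho_m=\lambda\operatorname{Tr}_1\big(S(X\otimes I)\big)=\lambda\big(\operatorname{Tr}(X)I+X\big).
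$$
Its eigenvalue is $M/d$ on $I$ and $\lambda$ on traceless matrices. For bases, use $C=V^T$ and $M=Jd$. ∎

## III. Sidon structure and flat designs

A vector is *flat* if all its entries have modulus $d^{-1/2}$. We call a list $\mathcal Z$ of $N$ flat vectors a *flat design* if
$$
\mu(\mathcal Z)=\frac N{d^2}(S-E). \tag{3}
$$
These are the equal-weight projective toric 2-designs of [10]. A union of flat designs is again a flat design. The entry of $S-E$ in row $(x_1,x_2)$ and column $(x_3,x_4)$ is one if $\{x_1,x_2\}=\{x_3,x_4\}$, and zero otherwise.

A family $(g_x)$ of $d$ elements of a finite abelian group is a *Sidon set* if $g_{x_1}+g_{x_2}=g_{x_3}+g_{x_4}$ implies $\{x_1,x_2\}=\{x_3,x_4\}$. By orthogonality of characters, the vectors
$$
d^{-1/2}\big(\chi(g_x)\big)_x,\qquad \chi\text{ a character of the group}, \tag{4}
$$
then form a flat design [7], [8], [10]. We use Singer sets [16] and the parabola of Erdős and Turán [17]. Let $q(x)\in\{0,\dots,p-1\}$ be the residue of $x^2$ modulo $p$.

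**Lemma 2.** Let $x_1,\dots,x_4$ lie among $d$ consecutive integers, and let $m\ge2$. If $x_1+x_2\equiv x_3+x_4\pmod{md}$ and $q(x_1)+q(x_2)\equiv q(x_3)+q(x_4)\pmod p$, then $\{x_1,x_2\}=\{x_3,x_4\}$.

*Proof.* Since $|x_1+x_2-x_3-x_4|<2d$, the first congruence is an equality. The second then reads $2(x_1-x_3)(x_1-x_4)\equiv0\pmod p$. Both differences have modulus less than the odd prime $p$, so one of them vanishes. ∎

**Proposition 1.**

(a) For every $N\ge2p^2+2p+1$, there is a flat design of $N$ pairwise non-parallel vectors.

(b) For every $L\ge10p$, there is a flat design consisting of $L$ orthonormal bases.

*Proof.* (a) By Singer's theorem [16], there are $p+1$ residues modulo $p^2+p+1$ whose differences represent each nonzero residue exactly once. Translate them so that they include $0$ and $1$. Keep $d$ of them, including these two, and represent them by integers in $[0,p^2+p]$. All pairwise sums are less than $N$, so these integers form a Sidon set in $\mathbb Z_N$, as in [9, Lemma 2]. In (4), the ratio of the entries with $g_x=1$ and $g_x=0$ determines $\chi$.

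(b) Let $m\in\{2,3\}$ and $n\ge2p-1$. By Lemma 2, the points $(x,q(x))$, $0\le x<d$, form a Sidon set in $\mathbb Z_{md}\times\mathbb Z_n$. Label the characters by $(j,\alpha)$. When $\alpha$ and $j\bmod m$ are fixed, the $d$ vectors (4) are the image of the Fourier basis under a diagonal unitary. We thus obtain $mn$ bases. Every $L\ge10p$ has the form $2n$ or $2n+3(2p-1)$ with $n\ge2p-1$. ∎

By (3), a flat design of size $N$ and $\ell$ copies of the standard basis form a 2-design exactly when $N=\ell d^2$. The total size is then $\ell d(d+1)$. To reach other sizes, we need the effect of a fractional number of standard bases while every vector keeps weight one. The next two sections produce this effect.

## IV. Construction of optimal input states

### A. A four-point replacement

We replace a flat vector by four unit vectors in which one coordinate has been changed relative to the others. Normalization gives the four vectors different coefficients, so equally spaced phases would leave unwanted cross terms. The following phases remove them exactly.

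**Lemma 3.** For $0\le\kappa\le1/\sqrt{17}$, there are four distinct angles $\phi_1,\dots,\phi_4$ such that
$$
\sum_{j=1}^4\frac{e^{\mathrm i\phi_j}}{(1+\kappa\cos\phi_j)^2}=\sum_{j=1}^4\frac{e^{2\mathrm i\phi_j}}{(1+\kappa\cos\phi_j)^2}=0. \tag{5}
$$

*Proof.* Put
$$
\gamma=\frac{\sqrt2+\kappa}{\sqrt2-\kappa},\qquad c_+=\frac\gamma{\sqrt2},\qquad c_-=-\frac1{\sqrt2\,\gamma}.
$$
Since $1/\sqrt{17}<3\sqrt2-4$, we have $1\le\gamma<\sqrt2$, and hence $-1<c_-<0<c_+<1$. Take the angles $\pm\arccos c_+$ and $\pm\arccos c_-$. The imaginary parts in (5) cancel in pairs. Moreover, $1+\kappa c_+=\gamma(1+\kappa c_-)$. The real parts are therefore proportional to $c_++\gamma^2c_-$ and $(2c_+^2-1)+\gamma^2(2c_-^2-1)$, and both are zero. ∎

For $s\ge0$, define
$$
\kappa(s)\triangleq\frac{2\sqrt s}{(1+s)\sqrt d},\qquad \Delta(s)\triangleq1+2s\Big(1+\frac1d\Big)+s^2.
$$
We call $s$ *admissible* if $\kappa(s)\le1/\sqrt{17}$. Every $s\le d/68$ is admissible. When $d\ge17$, every $s\ge0$ is admissible.

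**Lemma 4.** Let $z$ be flat, let $x$ be a coordinate, and let $s$ be admissible. With the angles of Lemma 3 for $\kappa(s)$, put
$$
v_j=z+\sqrt{sd}\,e^{\mathrm i\phi_j}z_xe_x,\qquad \psi_j=v_j/\|v_j\|. \tag{6}
$$
Then
$$
\sum_{j=1}^4\mu(\psi_j)=\frac4{\Delta(s)}\Big[\mu(z)+s\,S\big(zz^\dagger\otimes e_xe_x^\dagger\big)S+s^2\mu(e_x)\Big]. \tag{7}
$$

*Proof.* Let $\zeta=\sqrt d\,z_x$, which has modulus one. We have $\|v_j\|^2=(1+s)(1+\kappa(s)\cos\phi_j)>0$ and
$$
v_j\otimes v_j=z\otimes z+\sqrt s\,\zeta e^{\mathrm i\phi_j}S(z\otimes e_x)+s\,\zeta^2e^{2\mathrm i\phi_j}e_x\otimes e_x.
$$
In $\sum_j\|v_j\|^{-4}\mu(v_j)$, the cross terms between these three summands vanish by (5). What remains is a multiple of the bracket in (7). Since $\|S(z\otimes e_x)\|^2=2+2/d$, the bracket has trace $\Delta(s)$. The left side has trace four, which determines the multiple. ∎

The last term of (7) supplies an adjustable amount of $E$. The middle term will sum to a multiple of $S$ if the vectors assigned to each coordinate form a tight frame.

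**Proposition 2.** There is a flat design that splits into lists $\mathcal Z_0,\dots,\mathcal Z_{d-1}$ of $2p$ vectors each, with
$$
\sum_{z\in\mathcal Z_x}zz^\dagger=\frac{2p}dI\quad\text{for every }x. \tag{8}
$$

*Proof.* For $j\in\mathbb Z_{2d}$ and $\alpha\in\mathbb Z_p$, take the vector with entries
$$
z_y=d^{-1/2}\exp\Big[2\pi\mathrm i\Big(\frac{jy}{2d}+\frac{\alpha y^2}p\Big)\Big],\qquad 0\le y<d. \tag{9}
$$
These vectors form a flat design by Lemma 2. Let $\mathcal Z_x$ consist of those with $j\in\{x,x+d\}$. The diagonal entries in (8) are correct by flatness. For an entry $(y,y')$ with $y\ne y'$, the sum over $\alpha$ vanishes unless $y+y'=p$. In that case $y-y'$ is odd, so the two values of $j$ cancel. ∎

### B. Input sets of every size

**Theorem 1.** For every $d\ge2$ and every $M\ge10(p+1)^2$, there is a 2-design of exactly $M$ vectors in $\mathbb C^d$. If $d\ge17$, the corresponding states can be taken pairwise different. Consequently,
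$$
d^2\le M_\star(d)\le10(p+1)^2=(10+o(1))d^2.
$$

*Proof.* We reduce the design condition to one scalar equation, solve it, and then treat distinctness.

**Step 1.** Let $s$ be admissible and let $\ell\ge0$ be an integer such that
$$
N\triangleq M-8dp-\ell d\ge2p^2+2p+1. \tag{10}
$$
Form a list $\Psi$ of $M$ unit vectors from three parts:

- the four vectors (6) for every $x$ and every $z\in\mathcal Z_x$, giving $8dp$ vectors;
- the flat design of size $N$ in Proposition 1(a);
- $\ell$ copies of the standard basis.

By (3), (7) and (8), the second moment of the first part is
$$
\frac4{\Delta(s)}\Big[\frac{2p}d(S-E)+\frac{2ps}dS^2+2ps^2E\Big].
$$
Using $S^2=2S$, we obtain
$$
\mu(\Psi)=\Big[\frac{8p(1+2s)}{d\,\Delta(s)}+\frac N{d^2}\Big]S+\Big[\frac{8p(s^2-1/d)}{\Delta(s)}-\frac N{d^2}+\ell\Big]E. \tag{11}
$$
Put $\lambda=M/(d(d+1))$ and $h(s)=(s^2+2s/d)/\Delta(s)$. Direct expansion gives
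$$
\frac{s^2-1/d}{\Delta(s)}=\Big(1+\frac1d\Big)h(s)-\frac1d.
$$
With the definition of $N$, the coefficient of $E$ in (11) becomes $(1+1/d)(8ph(s)+\ell-\lambda)$. Hence $\Psi$ is a 2-design whenever
$$
8p\,h(s)=\lambda-\ell. \tag{12}
$$

**Step 2.** Choose $\ell=\lfloor\lambda\rfloor$. Then $N\ge Md/(d+1)-8dp$. Since $d\le p\le5d/2$,
$$
8p(d+1)+\Big(1+\frac1d\Big)(2p^2+2p+1)\le10p^2+15p+7\le M,
$$
so (10) holds. Next, $h(0)=0$, and $p\ge5$ gives
$$
8p\,h\Big(\frac d{68}\Big)\ge\frac{40(d^2+136)}{d^2+136d+4760}>1.
$$
The last inequality is $39d^2-136d+680>0$, which holds because the discriminant is negative. As $0\le\lambda-\ell<1$, equation (12) has a solution $s\in[0,d/68]$. This solution is admissible, and the existence claim follows. Lemma 1 gives the bound on $M_\star(d)$.

**Step 3.** Let $d\ge17$. Every $M$ in the stated range is a sum of integers in $[10(p+1)^2,20(p+1)^2)$. A union of 2-designs is a 2-design, and generic unitary rotations make its parts disjoint. We may therefore assume $M<20(p+1)^2$.

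Now choose $\ell=0$, so that (10) still holds. Since $p+1\le2d$, we have $\lambda<80<8p$. Because $h(s)\to1$ as $s\to\infty$, equation (12) has a solution, and it is admissible.

The coefficient of $E$ in (11) vanishes, which forces $s^2>1/d$. Thus $\sqrt{sd}>d^{1/4}>2$, and the $x$-th entry of (6) has strictly larger modulus than the others. A state from the first part is therefore not flat, and it determines $x$.

The entrywise ratio of two members of $\mathcal Z_x$ has the form $(-1)^{\epsilon y}e^{2\pi\mathrm i\alpha y^2/p}$, with $\epsilon\in\{0,1\}$ and $\alpha\in\mathbb Z_p$. One of the pairs $\{0,1\}$ and $\{2,3\}$ avoids $x$. Since $p\ge17$, the ratio is constant on that pair only if $\epsilon=0$ and $\alpha=0$. Hence the state determines $z$, and its $x$-th entry then determines $\phi_j$. The states of the second part are different by Proposition 1(a). ∎

**Remark 2.** Equation (12) is quadratic in $s$, so the construction needs no numerical search. Any flat design that splits into $d$ tight frames of equal size can replace Proposition 2. For example, let $d\ge17$ be a prime power. We may use the $d$ flat bases of a complete set of MUBs containing the standard basis, together with a Singer set of order $d$. The first part then has $4d^2$ vectors, and (12) with $\ell=0$ becomes $4d\,h(s)=\lambda$. The same argument gives $M_\star(d)\le6d^2+2d+1$. This covers all systems of five or more qubits.

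## V. Construction of optimal measurement operators

The replacement (6) destroys orthogonality, so measurements require a unitary deformation. This deformation creates a new cross term. We confine that term to subspaces of dimension at most two and then cancel it.

In this section, the coordinates are the integers $-d/2<x\le d/2$, and subscripts are reduced modulo $d$ into this range. A *block* is an orbit $B$ of $x\mapsto-x$ modulo $d$, so it has one or two elements. Since $|x\pm y|<p$, two coordinates lie in the same block exactly when $q(x)=q(y)$. We call a Hermitian operator *block-local* if it has the form $\sum_BQ_B$, where $Q_B$ is supported on the symmetric subspace of $\mathbb C^B\otimes\mathbb C^B$.

### A. Diagonal phases

The next lemma uses Behrend's encoding [18] of sets without three-term progressions. Put $k\triangleq\lceil\sqrt{\log_2p}\,\rceil$.

**Lemma 5.** There is a list $\mathcal D$ of diagonal unitaries $D=\operatorname{diag}(D_x)$ with $p\le|\mathcal D|\le32k16^kp$, whose uniform average $\mathbb E$ satisfies:

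(a) $\mathbb E\,D_{x_1}D_{x_2}D_{x_3}^*D_{x_4}^*=0$ if $x_1+x_2\equiv x_3+x_4\pmod d$ and $\{x_1,x_2\}\ne\{x_3,x_4\}$;

(b) $\mathbb E\,D_xD_y^*=0$ if $x\ne y$;

(c) $\mathbb E\,D_cD_{-c}D_x^*D_y^*=0$ unless $x$ and $y$ both lie in the block of $c$.

*Proof.* Let $r=\lceil p^{1/k}\rceil$. For $0\le u<p$, let $\mathbf u$ be the vector of its $k$ digits in base $r$, and put
$$
\beta(u)=(\mathbf u,\|\mathbf u\|^2)\in\Gamma\triangleq\mathbb Z_{2r}^k\times\mathbb Z_{2kr^2}.
$$
No coordinate wraps around when two values of $\beta$ are added. Consequently,
$$
\beta(u)+\beta(v)=\beta(u')+\beta(v')\ \Longrightarrow\ u+v=u'+v'. \tag{13}
$$
The parallelogram identity also gives
$$
\beta(u)+\beta(v)=2\beta(w)\ \Longrightarrow\ u=v=w. \tag{14}
$$
For $\epsilon,\delta\in\{0,1\}$ and each character $\chi$ of $\Gamma$, define
$$
D_x=e^{\pi\mathrm i\epsilon x/d}\,(-1)^{\delta\mathbf 1[x<0]}\,\chi\big(\beta(q(x))\big).
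$$
This list has $4|\Gamma|\ge p$ members. The upper bound on its size follows from $r\le2p^{1/k}$ and $p^{2/k}\le4^k$. Every expectation in the statement factors into averages over $\epsilon$, $\delta$ and $\chi$.

In (a), a nonzero average over $\epsilon$ requires $x_1+x_2\equiv x_3+x_4\pmod{2d}$. By (13), a nonzero average over $\chi$ requires $q(x_1)+q(x_2)=q(x_3)+q(x_4)$. Lemma 2 excludes this combination.

In (b), the average over $\chi$ vanishes unless $y=-x$. In that case the average over $\delta$ vanishes.

In (c), equation (14) shows that the average over $\chi$ vanishes unless $q(x)=q(y)=q(c)$. ∎

### B. Deformed Fourier bases

**Proposition 3.** Let $K\triangleq4|\mathcal D|$. For every $t\in[0,1]$, there are $K$ orthonormal bases whose total second moment is
$$
\frac{K(1-t^2)}dS-\frac KdE+R, \tag{15}
$$
where $R$ is block-local and $\|R\|\le K(3t^2+10t/d)$.

*Proof.* Let $F$ be the unitary Fourier matrix, with columns $f_c$. Then $\Pi=F^2$ maps $e_c$ to $e_{-c}$. Put $a=\sqrt{1-t}$ and $b=\sqrt t$. For $\phi\in\{\pm\pi/4,\pm3\pi/4\}$, define
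$$
Y_\phi=\frac{e^{\mathrm i\phi}I-e^{-\mathrm i\phi}\Pi}{\sqrt2},\qquad U_\phi=aF+bY_\phi.
$$
The matrix $Y_\phi$ is unitary because $\cos2\phi=0$. Also, $F^\dagger Y_\phi=(e^{\mathrm i\phi}F^\dagger-e^{-\mathrm i\phi}F)/\sqrt2$ is anti-Hermitian. Hence $U_\phi$ is unitary. Our bases are the columns of the $K$ matrices $DU_\phi$.

Set
$$
\eta_c=\tfrac12S(e_c\otimes e_{-c}),\qquad \eta'_c=\tfrac12(e_c\otimes e_c-e_{-c}\otimes e_{-c}),
$$
so that $\|\eta_c\|\le1$ and $\|\eta'_c\|^2\le1/2$. Since $e^{-2\mathrm i\phi}=-e^{2\mathrm i\phi}$,
$$
(U_\phi e_c)^{\otimes2}=\big(a^2f_c^{\otimes2}-b^2\eta_c\big)+\frac{ab}{\sqrt2}\Big[e^{\mathrm i\phi}S(f_c\otimes e_c)-e^{-\mathrm i\phi}S(f_c\otimes e_{-c})\Big]+b^2e^{2\mathrm i\phi}\eta'_c.
$$
The functions $1,e^{\mathrm i\phi},e^{-\mathrm i\phi},e^{2\mathrm i\phi}$ are orthonormal for the uniform measure on the four angles. Therefore
$$
\frac14\sum_\phi\mu(U_\phi e_c)=a^4\mu(f_c)+\frac{a^2b^2}2S\Big(f_cf_c^\dagger\otimes\big(e_ce_c^\dagger+e_{-c}e_{-c}^\dagger\big)\Big)S+H_c, \tag{16}
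$$
where
$$
H_c=-a^2b^2\Big[\eta_c(f_c^{\otimes2})^\dagger+f_c^{\otimes2}\eta_c^\dagger\Big]+b^4\Big[\eta_c\eta_c^\dagger+\eta'_c(\eta'_c)^\dagger\Big].
$$

Apply $\mathcal T(X)\triangleq\mathbb E\,(D\otimes D)X(D\otimes D)^\dagger$ to (16) and sum over $c$. We treat the three terms in turn.

The entries of $\sum_c\mu(f_c)$ equal $1/d$ when $x_1+x_2\equiv x_3+x_4\pmod d$, and vanish otherwise. By Lemma 5(a), the first term gives $a^4(S-E)/d$.

By Lemma 5(b), $\mathbb E\,Df_cf_c^\dagger D^\dagger=I/d$. The second term therefore gives $a^2b^2S^2/d=2a^2b^2S/d$.

By Lemma 5(c), $\mathcal T(H_c)$ is unchanged if $f_c$ is replaced by its projection onto the block of $c$. This projection has squared norm at most $2/d$. The map $\mathcal T$ preserves each block and does not increase the operator norm. Hence $\mathcal T(H_c)$ is block-local, is supported on the block of $c$, and has norm at most $4t/d+3t^2/2$. Each block contains at most two values of $c$, so
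$$
\Big\|\sum_c\mathcal T(H_c)\Big\|\le\frac{8t}d+3t^2.
$$

Finally, $a^4+2a^2b^2=1-t^2$. Multiplication by $K$ gives (15) with
$$
R=K\Big(\sum_c\mathcal T(H_c)+\frac{1-a^4}dE\Big).
$$
The norm bound follows from $1-a^4\le2t$. ∎

### C. Measurement sets of every size

We first give a condition under which a block-local remainder can be supplied by bases.

**Lemma 6.** Let $Q$ be block-local with $\operatorname{Tr}_1Q=\ell I$ for an integer $\ell\ge3$. Suppose that $\operatorname{Tr}\big(Q_B(\nu\cdot\sigma)^{\otimes2}\big)\ge0$ for every two-element block $B$ and every $\nu\in\mathbb R^3$. Then $Q$ is the total second moment of $\ell$ orthonormal bases.

*Proof.* On a block $\{x\}$, we have $Q_B=\ell\mu(e_x)$. On a two-element block, swap symmetry and the partial trace give
$$
Q_B=\frac12\Big(\ell\,I\otimes I+\sum_{i,j=1}^3A_{ij}\sigma_i\otimes\sigma_j\Big)
$$
with $A$ real and symmetric. Since $Q_B$ annihilates the singlet, $\operatorname{Tr}A=\ell$. The hypothesis says that $A\ge0$. By Lemma 7 in the Appendix, $A=\sum_{j=1}^\ell\nu^{(j)}(\nu^{(j)})^T$ with unit vectors $\nu^{(j)}$.

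For a unit vector $\nu$, the eigenbasis of $\nu\cdot\sigma$ has second moment $\frac12\big(I\otimes I+(\nu\cdot\sigma)^{\otimes2}\big)$. Thus $Q_B$ is the second moment of $\ell$ bases of $\mathbb C^B$. For each $j$, we join the $j$-th bases of all blocks. ∎

**Theorem 2.** For every $d\ge2$ and every $J\ge12000\,k16^kp$, where $k=\lceil\sqrt{\log_2p}\,\rceil$, there is a 2-design consisting of exactly $J$ orthonormal bases of $\mathbb C^d$. Consequently,
$$
d+1\le J_\star(d)\le d\,e^{O(\sqrt{\log d})}.
$$

*Proof.* By Lemma 5, $d\le p\le K\le128k16^kp$, so $J\ge92K$. Define the integer $\ell$ and the number $t\ge0$ by
$$
\ell=\Big\lfloor\frac J{d+1}\Big\rfloor,\qquad Kt^2=\frac J{d+1}-\ell. \tag{17}
$$
Then $\ell\ge3$ and $t<K^{-1/2}$. Take the $K$ bases of Proposition 3. Their remainder satisfies
$$
\|R\|\le3+10\sqrt K/d\le13K/d.
$$

Since $J-K-\ell\ge2J/3-K\ge60K$, we can write $J-K-\ell=L_1+L_2+L_3$ with integers $L_i\ge20K\ge10p$. For $i=1,2,3$, consider the basis formed by the eigenvectors of $\sigma_i$ on each two-element block and by $e_x$ on each one-element block. Its second moment $E_i$ is block-local, and $E_3=E$. Proposition 1(b), applied in this basis, gives $L_i$ bases with total second moment $L_i(S-E_i)/d$.

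We have now chosen $J-\ell$ bases. By (15) and (17), the coefficient of $S$ in their total second moment is
$$
\frac{J-\ell-Kt^2}d=\frac J{d+1}.
$$
That moment therefore equals $\frac J{d+1}S-Q$, where
$$
Q=\frac KdE+\sum_{i=1}^3\frac{L_i}dE_i-R
$$
is block-local. Each orthonormal basis contributes $I$ to the partial trace. Hence $(J-\ell)I=JI-\operatorname{Tr}_1Q$, that is, $\operatorname{Tr}_1Q=\ell I$.

Fix a two-element block $B$ and a unit vector $\nu$. We have $\frac12\operatorname{Tr}\big((E_i)_B(\nu\cdot\sigma)^{\otimes2}\big)=\nu_i^2$, and $R_B$ has rank at most three. It follows that
$$
\frac12\operatorname{Tr}\big(Q_B(\nu\cdot\sigma)^{\otimes2}\big)\ge\frac{20K}d-\frac32\cdot\frac{13K}d>0.
$$
Lemma 6 supplies $\ell$ further bases with second moment $Q$. The resulting $J$ bases form a 2-design. Lemma 1 and $k=O(\sqrt{\log d})$ give the bound on $J_\star(d)$. ∎

**Remark 3.** Xiao *et al.* [2] also asked whether the error bound and the condition number have a common minimizer for a given size. Theorems 1 and 2 show that they do throughout the stated ranges, since one design attains both bounds in (1), or both bounds in (2).

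## VI. Example and application

### A. A two-qubit example

Take $d=4$ and $M=401$. This size cannot be assembled from SIC sets of 16 states and MUB sets of 20 states. Here $p=5$, $\lambda=20.05$, $\ell=20$ and $N=161$. Since $\Delta(s)=(s+2)(s+1/2)$, we have $h(s)=s/(s+2)$, and (12) gives $s=2/799$.

The input list consists of the 160 vectors obtained from (6) and (9), twenty copies of the standard basis, and the 161 vectors
$$
\tfrac12\big(1,\omega^j,\omega^{3j},\omega^{8j}\big)^T,\qquad \omega=e^{2\pi\mathrm i/161},\quad 0\le j<161.
$$
In (11), the coefficient of $S$ is $9.9875+10.0625=20.05$. The coefficient of $E$ is $-9.9375-10.0625+20=0$. These decimals are exact. The list therefore attains the optimal values $304$ and $\sqrt5$ in (1).

### B. Spherical designs of every size

A *spherical 5-design* in $\mathbb R^n$ is a list of unit vectors on which every polynomial of degree at most five has the same average as on the unit sphere. It has at least $n(n+1)$ points [19].

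**Theorem 3.** There is an absolute constant $c_0$ such that, for every $n\ge4$ and every $N\ge c_0n^2$, a spherical 5-design with exactly $N$ points exists in $\mathbb R^n$.

*Proof.* We use the two standard lifts [20], [21] employed in [9], each with multiplicity $m\in\{6,7\}$.

First, multiply each vector of a 2-design in $\mathbb C^d$ by all $m$-th roots of unity. Consider a monomial of bidegree $(u,v)$ in the coordinates and their conjugates, with $u+v\le5$. If $u\ne v$, it averages to zero, as it does on the sphere. If $u=v\le2$, it has the correct average by the 2-design identity and its partial trace. Thus a 2-design of size $M$ gives a 5-design of size $mM$ in $\mathbb R^{2d}$.

Second, let $n\ge5$. Since $m/4\le3n/(n+2)\le m/2$, there are $\tau_1,\tau_2\ge0$ with
$$
\tau_1^2+\tau_2^2=\frac m{2n},\qquad \tau_1^4+\tau_2^4=\frac{3m}{2n(n+2)}<1.
$$
The list formed by $\pm\tau_1$, $\pm\tau_2$ and $m-4$ zeros has the same first five moments as a coordinate of a uniform unit vector in $\mathbb R^n$. Take the points $(\sqrt{1-\tau^2}\,y,\tau)$, where $\tau$ runs through this list and $y$ through a 5-design in $\mathbb R^{n-1}$. Averaging a monomial of degree at most five over $y$ leaves a polynomial in $\tau$ of degree at most five. Hence these points form a 5-design that is $m$ times as large.

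Every integer at least $13T+30$ equals $6T_1+7T_2$ with integers $T_1,T_2\ge T$. By taking unions, each lift therefore turns a threshold $T$ into a threshold of at most $13T+30$. Start from Theorem 1 with $d=\lfloor n/2\rfloor$, apply the first lift, and apply the second if $n$ is odd. ∎

## VII. Conclusion

We have determined the order of the last exceptional size for optimal input sets in QPT: $M_\star(d)=\Theta(d^2)$. For measurements in orthonormal bases, we have determined the exponent: $J_\star(d)=d^{1+o(1)}$. Both results come from deforming a flat design so that it carries a fractional amount of the standard basis while all weights remain equal.

Our bounds on $M_\star(d)$ differ asymptotically by a factor of ten, and the undecided range contains the SIC existence problem. We have not proved $J_\star(d)=O(d)$. The only superlinear cost in our construction is the encoding used for Lemma 5(c). Measurements with a number of outcomes other than $d$ also remain to be treated.

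## Appendix: An auxiliary lemma

The following is the real form of a theorem of Fillmore [22].

**Lemma 7.** Let $A$ be a real positive semidefinite matrix whose trace is an integer $\ell\ge\operatorname{Rank}(A)$. Then $A$ is a sum of $\ell$ matrices $\nu\nu^T$ with real unit vectors $\nu$.

*Proof.* We use induction on $\ell$. The cases $\ell=0,1$ are immediate. If $\operatorname{Rank}(A)<\ell$, the largest eigenvalue exceeds one, and we subtract $\nu\nu^T$ for a corresponding unit eigenvector.

If $\operatorname{Rank}(A)=\ell\ge2$, the nonzero eigenvalues have mean one. Let $A^+$ be the pseudoinverse. By continuity, some unit vector $\nu$ in the range of $A$ satisfies $\nu^TA^+\nu=1$. Then $A-\nu\nu^T$ is positive semidefinite of rank $\ell-1$. In both cases, the induction hypothesis applies to the remainder. ∎
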